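# The Critical Radius of Tuned Random Features with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuned random features (TRF) learn a translation-invariant kernel by reweighting $D$ random Fourier features, with a ridge estimate standing in for an RKHS penalty on the spectral density. We determine when this finite problem approximates the spectral problem from which it is derived. Our setting is the squared loss with bounded labels, a Gaussian reference kernel and meta-kernel, fixed dimension $d$, fixed regularisation weights, and a ridge parameter $\gamma$ on the schedule proposed for TRF. We prove a sharp threshold at data radius $\sqrt{\log(1/\gamma)/\vartheta}$, with $\vartheta$ explicit. Below it, TRF converges uniformly over all training sets. Above it, two training points force a constant error. The number of features must therefore be exponential in the squared radius. We also show that, on a fixed training set with distinct inputs and non-constant labels, the exact solution tunes only between $c\log^dD$ and $C\log^{2d}D$ features. Finally, restoring one term to the penalty removes both effects.

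## 1 Introduction

Random Fourier features (Rahimi and Recht 2007) replace a translation-invariant kernel by an average over $D$ random frequencies. The size of the data domain hardly matters to them. On a ball of radius $r$ the uniform error is $\mathcal O(\sqrt{\log r/D})$, so any radius $e^{o(D)}$ can be handled (Sriperumbudur and Szabó 2015).

Shilton et al. (2022) use these features to learn the kernel. They pose a spectral problem, in which the ratio of the spectral density to a reference density is penalised in the RKHS of a *meta-kernel*. Their algorithm, TRF, gives each sampled frequency a weight and penalises the norm of a ridge regression fit to the weights. They argue that TRF converges to the spectral problem if the ridge parameter $\gamma$ decays polynomially in $D$, more slowly than $1/D$. It is natural to hope that this convergence is as insensitive to $r$ as it is for a fixed kernel, and that the weights approach the smooth optimal density ratio.

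In this paper we show that neither improvement is possible. We work with the squared loss, bounded labels and Gaussian kernels, and hold the dimension and regularisation weights fixed.

1. Uniform convergence holds up to a critical radius of order $\sqrt{\log D}$ and fails beyond it. We find this radius with its exact constant (Theorem 1).
2. On a fixed training set with distinct inputs and non-constant labels, the predictor converges, but all except polylogarithmically many weights sit exactly at their lower bound (Theorem 2).
3. Both effects disappear if the residual of the ridge fit is added to the penalty (Theorem 3).

The results are asymptotic and concern exact minimisers. They compare TRF with the spectral problem on the same data, and do not address statistical consistency as the regularisation weights tend to zero.

### 1.1 Notation

We write $B_R=\{x\in\mathbb R^d:|x|\le R\}$ and $e_t(\omega)=e^{it^{\mathrm T}\omega}$. The reference density $\hat\rho$ is standard Gaussian, and the *frequencies* $\omega_0,\dots,\omega_{D-1}$ are drawn independently from it. The meta-kernel is $\kappa(\omega,\omega')=\exp(-|\omega-\omega'|^2/2l^2)$. Its real RKHS $\mathcal H_\kappa$ has norm $\|\cdot\|_\kappa\ge\|\cdot\|_\infty$, and its Gram matrix on the frequencies is $\boldsymbol\Gamma$.

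Where a vector is expected, a function stands for its values at the frequencies. We put $\langle v,v'\rangle_D=\frac1D\sum_iv_iv_i'$, with norm $\|\cdot\|_D$, and

$$Sv=\tfrac1D\textstyle\sum_iv_i\kappa(\cdot,\omega_i),\qquad Tv=\int\kappa(\cdot,\omega)v(\omega)\hat\rho(\omega)\,d\omega .$$

Thus $S$ acts on vectors as $\boldsymbol\Gamma/D$, and $\langle Sv,\psi\rangle_\kappa=\langle v,\psi\rangle_D$ for $\psi\in\mathcal H_\kappa$. A training set $\{(x_j,y_j):0\le j<N\}$ has *radius* $r\ge1$ if all $x_j\in B_r$ and all $y_j\in[-1,1]$. "With high probability" means with probability tending to one, over the frequencies, as $D\to\infty$.

## 2 Background: Tuned Random Features

Fix $\lambda,\Lambda>0$. The *spectral problem* is to minimise

$$\frac1{2N}\sum_j|f(x_j)-y_j|^2+\frac\lambda2\int\frac{|\eta|^2}{\mu}\hat\rho+\frac\Lambda2\|\mu-1\|_\kappa^2,\qquad f(x)=\int\eta\,e_x\hat\rho+b,\tag{1}$$

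over $\eta$, $b$ and $\mu\ge0$ with $\mu-1\in\mathcal H_\kappa$. Shilton et al. centre the last term at the best approximation of $1$ in $\mathcal H_\kappa$. For Gaussian $\kappa$ there are arbitrarily good approximations but no best one, so we centre at $1$. We denote the solution by $f^\star,\mu^\star$, and its kernel by $k^\star(t)=\int\mu^\star e_t\hat\rho$.

*TRF* minimises

$$\frac1{2N}\sum_j|\tilde f(x_j)-y_j|^2+\frac\lambda2\sum_i\frac{|w_i|^2}{u_i}+\frac\Lambda2(u-1)^{\mathrm T}\mathbf H_\gamma(u-1)\tag{2}$$

over $w\in\mathbb C^D$, $b\in\mathbb C$ and density vectors $u\ge a$, where $u_i=0$ forces $w_i=0$. Here

$$\tilde f(x)=D^{-1/2}\textstyle\sum_iw_i^*e_x(\omega_i)+b,\qquad \mathbf H_\gamma=(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}\boldsymbol\Gamma(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1},$$

and the learned kernel is $\tilde k(t)=\langle u,e_t\rangle_D$. The floor $a=0$ gives their definition (17)–(18), and $a=1$ gives their training problem (22). We treat both. Almost surely $\mathbf H_\gamma\succ0$, so the solution exists and is unique. We assume their schedule: for some fixed $\beta>0$,

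$$D^{\beta-1}\le\gamma\le D^{-\beta}.\tag{3}$$

Constants $c,C>0$ may depend on $d,l,\lambda,\Lambda,\beta$ and on any other quantity declared fixed. For a training set of radius $r$, the error of TRF is

$$\mathrm{err}=\sup_{|x|\le r}|\tilde f(x)-f^\star(x)|+\sup_{|t|\le2r}|\tilde k(t)-k^\star(t)|.$$

### 2.1 Feature Counts and Sparsity

The closest convergence results concern penalties that act on each feature separately. For $\ell_p$ penalties with $p>1$, Celentano, Misiakiewicz, and Montanari (2021) show that polynomially many features approximate the infinite problem, and Chen, Long, and Wu (2023) give learning bounds without overparameterisation. Our Lemma 2 borrows from the former the idea of comparing dual problems. The penalty in (2) couples the features, and we know of no earlier rate or lower bound for its convergence to (1).

Quadrature (Dao, De Sa, and Ré 2017) and compression (Agrawal et al. 2019) produce small feature sets by design. The sparsity we find is unintended, and resembles the self-regularisation of mixture maximum likelihood discovered by Polyanskiy and Wu (2020). Our count for $d=1$ follows their use of Jensen's formula. Han, Shen, and Wu (2026) and Jiang (2026) obtain multivariate results for likelihood objectives. For $d\ge2$ we rely on the randomness of the frequencies.

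## 3 The Limits of Tuned Random Features

### 3.1 How Many Features Are Needed

Let $\tau=l/\sqrt{l^2+2}$ and $q=(1-\tau)/(1+\tau)$. The *critical radius* is

$$\boxed{\,r_\gamma=\sqrt{\log(1/\gamma)/\vartheta},\qquad\vartheta=\tau\log(1/q)\,}$$

For example, $\vartheta\approx0.76$ when $l=1$.

**Theorem 1.** *In the setting of Section 2, fix $\epsilon\in(0,1)$.*

*(a) The supremum of $\mathrm{err}$ over all training sets of radius $(1-\epsilon)r_\gamma$, of any size, tends to zero in probability.*

*(b) There is $c_0>0$, depending only on $d,l,\lambda,\Lambda$, with the following property. Let $x=x(D)$ satisfy $|x|\ge(1+\epsilon)r_\gamma$, and train on $(x,1)$ and $(-x,-1)$. Then $\tilde f(x)-f^\star(x)\ge c_0$ with high probability.*

If $\gamma=D^{-\beta'}$ with $0<\beta'<1$, the threshold for a large radius $r$ is therefore $\log D\sim\vartheta r^2/\beta'$. Under every schedule (3), uniform convergence requires $D\ge e^{\vartheta r^2}$.

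### 3.2 How Many Features Are Tuned

Let $\mathcal A=\{i:u_i>a\}$. When $a=0$, the features outside $\mathcal A$ are absent from the model. When $a=1$, they keep their reference weight.

**Theorem 2.** *In the setting of Section 2, fix a training set with distinct inputs and non-constant labels, and fix its radius. With high probability,*

$$\mathrm{err}\le C\big(\gamma\log^{d/4}D+\sqrt{\log D/D}\big),\qquad c\log^dD\le|\mathcal A|\le C\log^{2d}D.$$

*If $d=1$, then with high probability $|\mathcal A|\le C\log D$, matching the lower bound.*

In this situation $\mu^\star>1$ everywhere, so $u$ does not approach $\mu^\star$. The case $a=0$ also shows that the bound $\mathbf u^\star\ge\mathbf 1$ stated by Shilton et al. (2022, Section 4.1) fails here, so the two floors define different problems.

## 4 Theoretical Analysis

The optimality conditions of TRF produce a function in $\mathcal H_\kappa$, of norm $\mathcal O(1/\gamma)$, that lies above a trigonometric polynomial at every frequency. Convergence depends on whether such a function can follow the oscillations of that polynomial. We derive the conditions, settle this question with Hermite functions, and then count the points of contact.

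We use two standard facts.

- **(F1)** If $G$ lies in the RKHS of the Gaussian kernel $\sqrt\kappa$, then $\|G^2\|_\kappa\le\|G\|_{\sqrt\kappa}^2$ (Aronszajn 1950).
- **(F2)** Under a centred isotropic Gaussian measure, the integral operator of an isotropic Gaussian kernel has eigenvalues $c_1q_1^{|\nu|}$, for some $c_1>0$ and $q_1\in(0,1)$ (Zhu et al. 1998). Here $\nu$ ranges over multi-indices and $|\nu|$ is the total degree.

### 4.1 Properties of the Solutions

For $\alpha\in\mathbb C^N$ with $\sum_j\alpha_j=0$, put

$$h_\alpha=\frac{\lambda}{2\Lambda}\Big|\sum_j\alpha_je_{-x_j}\Big|^2,\qquad L(\alpha)=\lambda\,\mathrm{Re}\,\alpha^\dagger y-\frac{N\lambda^2}2|\alpha|^2 .$$

For fixed $u\ge0$, minimising the first two terms of (2) is kernel ridge regression. Its value is

$$\max_\alpha\;L(\alpha)-\Lambda\langle u,h_\alpha\rangle_D.\tag{4}$$

The unique maximiser satisfies

$$\tilde f(x)=\textstyle\sum_j\alpha_j\tilde k(x-x_j)+b,\qquad y_j-\tilde f(x_j)=N\lambda\alpha_j.\tag{5}$$

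Comparison with the zero predictor gives $\|\alpha\|_1\le1/\lambda$. Hence $h=h_\alpha$ is a non-negative combination of the functions

$$c_{t,\theta}(\omega)=\cos(t^{\mathrm T}\omega+\theta),\qquad|t|\le2r,$$

with total weight at most $1/(2\lambda\Lambda)$. The same statements hold for (1) with $\mu$ fixed.

To solve (1), consider

$$\mathcal D(\alpha)=\min_{\mu\ge0}\;L(\alpha)-\Lambda\int\mu h_\alpha\hat\rho+\frac\Lambda2\|\mu-1\|_\kappa^2 .$$

The unconstrained minimiser $\mu_\alpha=1+Th_\alpha$ is positive, so it attains this minimum. The function $\mathcal D$ is smooth and $N\lambda^2$-strongly concave. Its gradient is $\lambda(y-N\lambda\alpha-\mathbf K_\alpha\alpha)$, where $\mathbf K_\alpha$ is the Gram matrix of $k_\alpha(t)=\int\mu_\alpha e_t\hat\rho$. Its maximiser $\alpha^\star$ on $\sum_j\alpha_j=0$ is therefore the ridge solution for the density $\mu_{\alpha^\star}$, and the pair is a saddle point. Thus

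$$\mu^\star=1+Th^\star,\qquad h^\star=h_{\alpha^\star}.\tag{6}$$

By uniqueness and symmetry, $\mu^\star$ is even. The solution of (2) has a different form.

**Lemma 1.** *Let $u$ solve (2), with $h$ as above. Put $\zeta=(S+\gamma)^{-2}(u-1)\in\mathbb R^D$, $\phi=S\zeta\in\mathcal H_\kappa$ and $m=1-a+S\phi+2\gamma\phi$. Then $\phi\ge h$ at every frequency, with equality on $\mathcal A$. Moreover,*

$$\langle u-a,\psi\rangle_D=\langle m,\psi\rangle_D+\gamma^2\langle\phi,\psi\rangle_\kappa\quad\text{for all }\psi\in\mathcal H_\kappa,\tag{7}$$

$$\|S\phi\|_\kappa^2+2\gamma\|\phi\|_D^2+\gamma^2\|\phi\|_\kappa^2\le\min\{1/\Lambda,\ \langle u-1,h\rangle_D\}.\tag{8}$$

*In particular, $0\le Sh\le S\phi\le m\le C$ at every frequency.*

*Proof.* The gradient of (4) in $u$ is $-\Lambda h/D$, and $D\mathbf H_\gamma(u-1)=\phi$. So the first claim is the KKT condition for $u\ge a$. Expanding $u-1=(S+\gamma)^2\zeta$ gives $u-a=m+\gamma^2\zeta$, and hence (7).

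By (7) with $\psi=\phi$, the left side of (8) equals $\langle u-1,\phi\rangle_D=(u-1)^{\mathrm T}\mathbf H_\gamma(u-1)$. This is at most $1/\Lambda$, by comparison with $(w,b,u)=(0,0,1)$. It is also at most $\langle u-1,h\rangle_D$, because $\phi>h$ only where $u_i=a\le1$. The last claim follows from $\kappa\ge0$ and (8). ∎

Choose $W$ so that $\hat\rho$ has mass $D^{-2}$ outside $B_W$. Then $W^2=\Theta(\log D)$, and all frequencies lie in $B_W$ with probability at least $1-1/D$. We include this event in every high-probability statement below.

**Lemma 2.** *Let $r=r(D)\ge1$. With high probability, the following holds for every training set of radius $r$, every $u\ge0$ and the associated ridge solution. If $\Delta=\sup_{|t|\le2r}|\langle u-1-Sh,e_t\rangle_D|$, then*

$$\mathrm{err}+\|h-h^\star\|_\infty\le C\big(\Delta+\sqrt{\log(rD)/D}\big).$$

*Proof.* The averages $\langle1,e_t\rangle_D$ and $\langle Se_{t'},e_t\rangle_D$ change by at most $4/D$ when one frequency changes. Their means are within $2/D$ of $\int e_t\hat\rho$ and $\int(Te_{t'})e_t\hat\rho$. All four quantities are $CW$-Lipschitz in $(t,t')$. McDiarmid's inequality on a $1/D$-net therefore bounds the deviations by $C\sqrt{\log(rD)/D}$, uniformly over $t,t'\in B_{2r}$. Consequently

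$$\Delta':=\sup_{|t|\le2r}|\tilde k(t)-k_\alpha(t)|\le\Delta+C\sqrt{\log(rD)/D}.$$

By (5), the gradient of $\mathcal D$ at $\alpha$, projected onto $\sum_j\alpha_j=0$, has norm at most $\lambda\sqrt N\|\alpha\|_1\Delta'\le\sqrt N\Delta'$. Strong concavity gives $\|\alpha-\alpha^\star\|_1\le\Delta'/\lambda^2$. Hence $\|k_\alpha-k^\star\|_\infty\le\|h-h^\star\|_\infty\le C\Delta'$. The bound on the predictors follows from (5), since $|k^\star|\le C$ and each bias is determined by the residuals summing to zero. ∎

### 4.2 Approximation in the Meta-Kernel Space

We first construct two slowly varying functions. For $Z\sim\hat\rho$, let

$$Mv(\omega)=\mathbb E\big[v(\omega+lZ)\mathbb 1\{|\omega+lZ|\le(1+l)W\}\big]=(2\pi l^2)^{-d/2}\int_{B_{(1+l)W}}\kappa(\omega,\xi)v(\xi)\,d\xi.$$

Young's inequality gives $\|Mv\|_\kappa\le C\|v\|_{L^2(B_{(1+l)W})}$. For $\omega\in B_W$, the indicator equals one whenever $|Z|\le W$. So $\psi_0=M1$ and $\psi_1=2M(1+|\cdot|^2)$ satisfy

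$$1-D^{-2}\le\psi_0\le1,\qquad1+|\omega|^2\le\psi_1\le C(1+|\omega|^2)\qquad\text{on }B_W,$$

with $\|\psi_0\|_\kappa\le CW^{d/2}$ and $\|\psi_1\|_\kappa\le CW^{d/2+2}$.

For oscillating functions we use the Hermite functions $\Psi_\nu$ in the variable $\omega/\sqrt\tau$, normalised in $L^2(\mathbb R^d)$. They form a uniformly bounded orthonormal basis. They satisfy $\mathcal N\Psi_\nu=|\nu|\Psi_\nu$, where $\mathcal N=\frac12(-\tau\nabla^2+|\omega|^2/\tau-d)$. Mehler's formula (see Thangavelu 1993) reads

$$\sum_\nu q^{|\nu|}\Psi_\nu(\omega)\Psi_\nu(\omega')\ \propto\ \exp\Big(-\frac{|\omega+\omega'|^2}4-\frac{|\omega-\omega'|^2}{4\tau^2}\Big).$$

Since $\tau^{-2}=1+2/l^2$, the right side is proportional to $\hat\rho(\omega)\kappa(\omega,\omega')\hat\rho(\omega')$. Thus, for a constant $C_0$,

$$\|\psi\|_\kappa^2=C_0\sum_\nu q^{-|\nu|}\Big(\int\psi\hat\rho\,\Psi_\nu\Big)^2,\tag{9}$$

and finite combinations of the $\Psi_\nu/\hat\rho$ lie in $\mathcal H_\kappa$. The usual Mercer expansion has the weight $\sqrt{\hat\rho}$. We use $\hat\rho$ because the relevant approximation takes place in $L^1(\hat\rho)$.

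The next lemma says that frequency $t$ corresponds to Hermite degree $n(t)=\tau|t|^2/2$.

**Lemma 3.** *Fix a Schwartz function $v$, $\epsilon\in(0,1)$ and $p>0$. Let $n\ge1$ and $v_\nu=\int e_tv\Psi_\nu$. If $n(t)\le(1-\epsilon)n$, then $\sum_{|\nu|>n}|v_\nu|\le Cn^{-p}$. If $n(t)\ge(1+\epsilon)n$, then $\sum_{|\nu|\le n}|v_\nu|\le Cn^{-p}$.*

*Proof.* We have $(\mathcal N-n(t))(e_tv)=e_t(\mathcal N-i\tau t^{\mathrm T}\nabla)v$. Iterating $j$ times gives

$$\big||\nu|-n(t)\big|^j\,|v_\nu|\le C_j(1+|t|)^j.$$

This yields $|v_\nu|\le C_j|\nu|^{-j/2}$ in the first sum and $|v_\nu|\le C_jn^{-j/2}$ in the second. Take $j$ large. ∎

Put $n_\gamma=2\tau r_\gamma^2$. Then $n_\gamma=\Theta(\log D)$ and $q^{n_\gamma/2}=\gamma$.

### 4.3 Convergence Below the Critical Radius

As in the classical theory of positive quadrature, it suffices to approximate from one side. Call $\psi\in\mathcal H_\kappa$ a *majorant* of $v$ if $\psi\ge v$ at every frequency, and define

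$$\mathcal E(r)=\sup_{|t|\le2r,\ \theta}\ \min\big\{\langle1,\psi-c_{t,\theta}\rangle_D+\gamma^2\|\psi\|_\kappa^2:\ \psi\text{ is a majorant of }c_{t,\theta}\big\}.$$

**Lemma 4.** *If $\mathcal E=\mathcal E(r)\le1$, then the solution of (2) has $\Delta\le C\sqrt{\mathcal E}$ on every training set of radius $r$.*

*Proof.* Combining the optimal majorants of the cosines in $h$ gives a majorant $\psi$ of $h$ with $\langle1,\psi-h\rangle_D+\gamma^2\|\psi\|_\kappa^2\le C\mathcal E$. Let $F=\phi-h$. By Lemma 1,

$$\langle u-a,\psi-\phi\rangle_D=\langle u-a,\psi-h\rangle_D\ge0.$$

So (7) gives

$$\langle m,F\rangle_D+\gamma^2\|\phi\|_\kappa^2\le\langle m,\psi-h\rangle_D+\gamma^2\|\phi\|_\kappa\|\psi\|_\kappa .$$

At the frequencies, $F\ge0$ and $SF\le m\le C$. Hence $\|SF\|_\kappa^2+\frac12\gamma^2\|\phi\|_\kappa^2\le C\mathcal E$. It follows that $m-(1-a+Sh)=SF+2\gamma\phi$ is uniformly $\mathcal O(\sqrt{\mathcal E})$.

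Now let $\psi$ be the optimal majorant of a single $c_{t,\theta}$. Since $u\ge a$, (7) gives

$$\langle u-a,c_{t,\theta}\rangle_D\le\langle m,\psi\rangle_D+\gamma^2\langle\phi,\psi\rangle_\kappa\le\langle m,c_{t,\theta}\rangle_D+C\mathcal E .$$

Thus $\langle u-1-Sh,c_{t,\theta}\rangle_D\le C\sqrt{\mathcal E}$. Maximise over $\theta$ and $t$. ∎

*Proof of Theorem 1(a).* Let $r=(1-\epsilon)r_\gamma$. By Lemmas 2 and 4, it is enough to show that $\mathcal E(r)\to0$ in probability. For $|t|\le2r$, write $c_{t,\theta}=2g^2-1$ with $g=c_{t/2,\theta/2}$. We approximate $g$ and square the result.

Let $n=(1-\epsilon)n_\gamma/2$. The function $g(\sqrt2\,\cdot)$ has frequency $t/\sqrt2$, and $n(t/\sqrt2)\le(1-\epsilon)n$. Define $\chi$ by letting $\chi\hat\rho$ be the projection of $g(\sqrt2\,\cdot)\hat\rho$ onto the $\Psi_\nu$ with $|\nu|\le n$. Put $G=\chi(\cdot/\sqrt2)$. Since $\sqrt\kappa=\kappa(\cdot/\sqrt2,\cdot/\sqrt2)$, (F1) and (9) give

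$$\|G^2\|_\kappa\le\|\chi\|_\kappa^2\le Cq^{-n}=C\gamma^{\epsilon-1}.$$

Let $\delta=n^{-d}$. Lemma 3 with $v=\hat\rho$ and $p=d+1$ gives $|G-g|\le\delta e^{|\omega|^2/4}$ for large $D$. Put $\delta'=2\sqrt\delta+1/\log(1/\delta)$. Splitting at $|\omega|^2=2\log(1/\delta)$, we obtain

$$g^2-G^2\le\min\{1,\ 2\delta e^{|\omega|^2/4}\}\le\delta'(1+|\omega|^2).$$

Therefore $\psi=2G^2+2\delta'\psi_1-\psi_0$ satisfies, on $B_W$,

$$0\le\psi-c_{t,\theta}\le4\delta e^{|\omega|^2/4}+2\delta^2e^{|\omega|^2/2}+C\delta'(1+|\omega|^2)+D^{-2}.$$

The right side does not depend on $t$ or $\theta$. Its integral against $\hat\rho$ over $B_W$ is $\mathcal O(\delta'+\delta^2W^d)=o(1)$, so its average over the frequencies tends to zero in probability. Finally, $\gamma\|\psi\|_\kappa\le C\gamma^\epsilon+C\gamma W^{d/2+2}\to0$. ∎

### 4.4 Failure Above the Critical Radius

In this subsection $o(1)$ denotes convergence to zero in probability. Let $v=T1$, which is a Gaussian function with $0<v\le1$. Let $J=\|v\|_\kappa^2=\int v\hat\rho$.

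**Lemma 5.** *If $t=t(D)$ satisfies $|t|\ge2(1+\epsilon)r_\gamma$, then $\langle v\,c_{t,0},\phi\rangle_D=o(1)$.*

*Proof.* We first pass from averages to integrals, using the effective dimension as in Caponnetto and De Vito (2007). On $\mathcal H_\kappa$, the operators $T$ and $S$ are the true and empirical covariances of $\kappa(\cdot,\omega)$. By (F2), $d_\gamma=\operatorname{tr}T(T+\gamma)^{-1}\le C\log^dD$. So $d_\gamma/(\gamma D)\to0$ by (3).

The element $(T+\gamma)^{-1/2}\kappa(\cdot,\omega)$ has squared norm at most $1/\gamma$, and mean squared norm $d_\gamma$. Hence

$$\mathbb E\big\|(T+\gamma)^{-1/2}(S-T)(T+\gamma)^{-1/2}\big\|_{\mathrm{HS}}^2\le d_\gamma/(\gamma D).$$

So $T+\gamma\preceq2(S+\gamma)$ with high probability. By (8), $\phi$ then lies in the deterministic ellipsoid

$$\{\psi:\langle\psi,(T+\gamma)\psi\rangle_\kappa\le2/(\Lambda\gamma)\},$$

whose Rademacher complexity is at most $\sqrt{2d_\gamma/(\Lambda\gamma D)}\to0$. Symmetrisation and contraction give

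$$\langle1,|\phi|\rangle_D=\int|\phi|\hat\rho+o(1),\qquad\langle v\,c_{t,0},\phi\rangle_D=\int\phi\hat\rho\,v\,c_{t,0}+o(1).\tag{10}$$

Since $\phi\ge0$ at the frequencies, $\langle1,|\phi|\rangle_D\le2\langle\psi_0,S\phi\rangle_\kappa\le CW^{d/2}$. So, with high probability, every Hermite coefficient of $\phi\hat\rho$ has modulus at most $CW^{d/2}$.

Expand the last integral in (10) by Parseval's identity, and split the sum at degree $n=(1+\epsilon)n_\gamma$. Since $n(t)\ge(1+\epsilon)n$, Lemma 3 bounds the low degrees by $CW^{d/2}n^{-d}\to0$. By Cauchy–Schwarz, (9) and (8), the high degrees contribute at most $Cq^{n/2}\|\phi\|_\kappa\le C\gamma^\epsilon\to0$. ∎

*Proof of Theorem 1(b).* Put $t=2x$, $s=2-2c_{t,0}$ and $\sigma=\langle u,s\rangle_D\ge0$. Solving (4) gives $\alpha=\frac2{\sigma+4\lambda}(1,-1)$. Hence

$$\tilde f(x)=\frac\sigma{\sigma+4\lambda},\qquad h=\Phi(\sigma)s,\qquad\text{where }\Phi(\sigma)=\frac{2\lambda}{\Lambda(\sigma+4\lambda)^2}.$$

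The same formulas hold for $f^\star$ and $h^\star$, with $\sigma^\star=\int\mu^\star s\hat\rho$. For $j>0$, let $\sigma_j$ be the unique positive root of $\sigma-2=jJ\Phi(\sigma)$. It increases strictly with $j$.

By (6), $\sigma^\star=\int s\hat\rho+\Phi(\sigma^\star)\|Ts\|_\kappa^2$. Since $|t|\to\infty$, the Riemann–Lebesgue lemma gives $\int s\hat\rho\to2$ and $\|Ts\|_\kappa^2\to4J$. So $\sigma^\star\to\sigma_4$.

For TRF, Chebyshev's inequality and the Riemann–Lebesgue lemma give $\langle1,s\rangle_D=2+o(1)$ and $\langle v,s^2/2\rangle_D=3J+o(1)$. Test the inequality $h\le\phi$ against the non-negative vector $vs/2=v-v\,c_{t,0}$. By Lemma 5,

$$\Phi(\sigma)(3J+o(1))\le\langle v,\phi\rangle_D+o(1)\le\sqrt J\,\|S\phi\|_\kappa+o(1).$$

By (8), $\|S\phi\|_\kappa^2\le\Phi(\sigma)(\sigma-2+o(1))$. If $\sigma\le\sigma_9$, then $\Phi(\sigma)$ lies between two positive constants, and these inequalities give

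$$\sigma-2\ge9J\Phi(\sigma)-o(1)\ge\sigma_9-2-o(1).$$

Thus $\sigma\ge\sigma_9-o(1)$ in all cases. We may take

$$c_0=\frac12\Big(\frac{\sigma_9}{\sigma_9+4\lambda}-\frac{\sigma_4}{\sigma_4+4\lambda}\Big).\qquad∎$$

### 4.5 Counting the Tuned Features

The tuned frequencies are zeros of the entire function $\phi-h$. When $d\ge2$ its zero set may be infinite, so we bound the number of random points that it can contain. The first tool is a standard Remez-type estimate (compare Nazarov, Sodin, and Volberg 2003).

**Lemma 6.** *Let $F$ be entire on $\mathbb C^d$, and let $\bar\omega\in B_R$ satisfy $F(\bar\omega)\ne0$. Suppose that $|F(z)|\le e^n|F(\bar\omega)|$ for $|z|\le9R$. Then, for $0<\delta\le1$, the subset of $B_R$ where $|F|<(\delta/6)^{2n}|F(\bar\omega)|$ has volume at most $Cn\delta R^d$. If $d=1$, then $F$ has at most $2n$ zeros in $B_R$.*

*Proof.* For a real unit vector $\mathbf e$, let $\varphi(\xi)=F(\bar\omega+2R\xi\mathbf e)/F(\bar\omega)$ on $|\xi|\le4$. By Jensen's formula, $\varphi$ has $j\le2n$ zeros in $|\xi|\le2$. This proves the last claim.

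Write $\varphi=PQ$, where $P$ is the monic polynomial with those zeros. Then $|Q(0)|\ge2^{-j}$, and the maximum principle gives $|Q|\le2^{-j}e^n$. Harnack's inequality, applied to $\log(2^{-j}e^n/|Q|)$ on $|\xi|<2$, gives $|Q|\ge2^{-j}e^{-2n}$ on $|\xi|\le1$. So $|\varphi|\ge(\delta/6)^{2n}$ at every point of $[0,1]$ whose distance from the zeros is at least $\delta$. The remaining points have measure at most $4n\delta$. Integrate in polar coordinates about $\bar\omega$. ∎

The second tool combines a maximum-volume basis with the counting argument of sample compression (Littlestone and Warmuth 1986).

**Lemma 7.** *Let $\mathcal P$ be the space of real polynomials of degree at most $j$, and let $V=\dim\mathcal P$. With probability at least $1-D^{-2}$, the following holds. For every set $\mathcal Z\subset B_W$ of at least $2V+2$ frequencies, there is a set $E\subset B_W$, of $\hat\rho$-mass greater than $D^{-2}$, on which $|P|\le V\max_{\mathcal Z}|P|$ for all $P\in\mathcal P$.*

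*Proof.* For a non-empty set $I$ of at most $V$ indices, let

$$E_I=\big\{\omega\in B_W:\ |P(\omega)|\le\textstyle\sum_{i\in I}|P(\omega_i)|\text{ for all }P\in\mathcal P\big\}.$$

This set is independent of the frequencies outside $I$. The probability that it has mass at most $D^{-2}$ and yet contains $V+2$ of them is at most $D^{V+2}D^{-2(V+2)}$. There are at most $D^V$ sets $I$. So, with probability at least $1-D^{-2}$, this happens for none of them.

Given $\mathcal Z$, consider the evaluation functionals on $\mathcal P$ at its points. Choose among them a basis of their span with maximal volume, indexed by $I$. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Hence $\mathcal Z\subset E_I$, and we may take $E=E_I$. ∎

*Proof of Theorem 2.* All claims below hold with high probability.

*The rate.* For $|t|\le2r$, the function $e^{l^2|t|^2/2}Mc_{t,\theta}$ is within $e^{2l^2r^2}D^{-2}$ of $c_{t,\theta}$ on $B_W$. Adding $2e^{2l^2r^2}D^{-2}\psi_0$ makes it a majorant. Since $r$ is fixed and $\gamma\ge1/D$, we get $\mathcal E(r)\le C\gamma^2W^d$. Lemmas 2 and 4 give the stated rate, and also $\|h-h^\star\|_\infty\to0$.

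The labels are non-constant, so $\alpha^\star\ne0$. The inputs are distinct, so the trigonometric polynomial $h^\star$ has constant term $\lambda|\alpha^\star|^2/(2\Lambda)>0$. Its averages over large balls approach this value, uniformly in the centre. Hence every ball of a sufficiently large fixed radius contains a point where $h\ge c$.

*The upper bound.* We have $u_i\le D\tilde k(0)\le CD$, so $\|\zeta\|_D\le\gamma^{-2}\|u-1\|_D\le CD^3$. Let $R=K\sqrt{\log D}$, where $K$ is a large constant. Choose $\bar\omega$ with $R/2\le|\bar\omega|\le R$ and $h(\bar\omega)\ge c$. Then

$$|\phi(\bar\omega)|\le CD^3\exp\big(-(R/2-W)^2/2l^2\big)\to0,$$

so $F=\phi-h$ satisfies $|F(\bar\omega)|\ge c/2$. The entire extensions of $\phi$ and $h$ satisfy $|\phi(z)|\le CD^3e^{|z|^2/2l^2}$ and $|h(z)|\le Ce^{2r|z|}$. So Lemma 6 applies with $n=C\log D$. As $F$ vanishes at the tuned frequencies, this settles $d=1$.

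For general $d$, take $\delta=D^{-3}$. Since $\hat\rho\le1$, there is a constant $C_1$ such that

$$\{\omega\in B_R:\ |F(\omega)|<e^{-C_1\log^2D}\}\quad\text{has }\hat\rho\text{-mass less than }D^{-2}.\tag{11}$$

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $j=\lceil K'\log^2D\rceil$. Cauchy's estimates give $|F-P|\le D^C2^{-j}$ on $B_R$. Put $V=\binom{j+d}d$, and suppose that $|\mathcal A|\ge2V+2$. Lemma 7 then gives a set of mass greater than $D^{-2}$ on which $|F|\le(V+1)D^C2^{-j}$. For a large constant $K'$ this contradicts (11). So $|\mathcal A|\le2V+1\le C\log^{2d}D$.

*The lower bound.* Let $g(\omega)=e^{-|\omega|^2/l^2}$, so that $\kappa(\omega,\omega')\ge g(\omega)g(\omega')$. Since $\langle g,h\rangle_D\to\int gh^\star\hat\rho>0$, we have $m\ge Sh\ge cg$ at the frequencies. Also $\|Sg-Tg\|_\kappa\le D^{-1/3}$, because the mean square of this norm is at most $1/D$.

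Suppose that $|\mathcal A|<\binom{j+d}d$ for some $j$. Apply (F2) to $\sqrt\kappa$ and the measure $g\hat\rho$, which is a multiple of a Gaussian measure. The span of the eigenfunctions with $|\nu|\le j$ contains a function $G$ that vanishes at the tuned frequencies and has $\|G\|_{\sqrt\kappa}=1$. It satisfies $\int G^2g\hat\rho\ge cq_1^j$, and $\|G^2\|_\kappa\le1$ by (F1).

Taking $\psi=G^2$ in (7) gives $\langle m,G^2\rangle_D\le\gamma^2\|\phi\|_\kappa\le C\gamma$. Therefore

$$cq_1^j\le\langle g,G^2\rangle_D+\|Sg-Tg\|_\kappa\le C\gamma+D^{-1/3}.$$

By (3), this is false for $j=\lfloor c'\log D\rfloor$ with $c'$ small. So $|\mathcal A|\ge c\log^dD$. ∎

## 5 Training Considerations

Both effects come from the way the penalty is estimated. Ridge regression gives

$$(u-1)^{\mathrm T}(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}(u-1)=\min_{\psi\in\mathcal H_\kappa}\ \|\psi\|_\kappa^2+\gamma^{-1}\|u-1-\psi\|_D^2 .$$

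The matrix $\mathbf H_\gamma$ keeps only the first term at the minimiser. Any part of $u$ that is too rough for the fit to follow is then almost free. Keeping both terms gives a problem that is still convex, and changes only one matrix in the training procedure.

**Theorem 3.** *In the setting of Section 2, replace $\mathbf H_\gamma$ by $(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}$. Let $r=r(D)\ge1$. With high probability, every training set of radius $r$ has*

$$\mathrm{err}\le C\big(\gamma+\sqrt{\log(rD)/D}\big).$$

*The solution satisfies $u\ge1$ for either floor. For a fixed training set, $\max_i|u_i-\mu^\star(\omega_i)|\to0$ in probability.*

*Proof.* The KKT conditions say that the vector $\phi=(S+\gamma)^{-1}(u-1)$ satisfies $\phi\ge h\ge0$, with $\phi_i=h(\omega_i)$ on $\mathcal A$. If $\phi_i>h(\omega_i)$, then $u_i\ge1+\gamma\phi_i>a$, which is a contradiction. So $\phi=h$ and

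$$u=1+Sh+\gamma h\ge1.$$

Thus $\Delta\le C\gamma$, and Lemma 2 gives the error bound. By (6),

$$|u_i-\mu^\star(\omega_i)|\le C\gamma+\|h-h^\star\|_\infty+\|Sh^\star-Th^\star\|_\kappa.$$

The second term is controlled by Lemma 2, and the last has mean square at most $C/D$. ∎

The modified method therefore converges whenever $\log r=o(D)$, just as random Fourier features do for a fixed kernel.

## 6 Conclusion

For the squared loss, Gaussian kernels, and fixed dimension and regularisation weights, we have located the radius at which TRF stops approximating its spectral problem. On the proposed schedule it needs at least $e^{\vartheta r^2}$ features for data of radius $r$. On a fixed training set with distinct inputs and non-constant labels, it tunes only polylogarithmically many of them. Adding the ridge residual to the penalty reduces the requirement to $D\gg\log r$ and makes the weights converge. We have determined the order of the number of tuned features when $d=1$. For $d\ge2$, the gap between $\log^dD$ and $\log^{2d}D$ remains open.

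## References

Agrawal, R.; Campbell, T.; Huggins, J. H.; and Broderick, T. 2019. Data-dependent compression of random features for large-scale kernel approximation. In *AISTATS*.

Aronszajn, N. 1950. Theory of reproducing kernels. *Transactions of the AMS*, 68: 337–404.

Caponnetto, A.; and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7: 331–368.

Celentano, M.; Misiakiewicz, T.; and Montanari, A. 2021. Minimum complexity interpolation in random features models. arXiv:2103.15996.

Chen, H.; Long, J.; and Wu, L. 2023. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.

Dao, T.; De Sa, C.; and Ré, C. 2017. Gaussian quadrature for kernel features. In *NIPS*.

Han, Y.; Shen, Y.; and Wu, Y. 2026. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

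Jiang, H. 2026. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Littlestone, N.; and Warmuth, M. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Nazarov, F.; Sodin, M.; and Volberg, A. 2003. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel Journal of Mathematics*, 133: 269–283.

Polyanskiy, Y.; and Wu, Y. 2020. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rahimi, A.; and Recht, B. 2007. Random features for large-scale kernel machines. In *NIPS*.

Shilton, A.; Gupta, S.; Rana, S.; Venkatesh, A. K.; and Venkatesh, S. 2022. TRF: Learning kernels with tuned random features. In *AAAI*.

Sriperumbudur, B. K.; and Szabó, Z. 2015. Optimal rates for random Fourier features. In *NIPS*.

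Thangavelu, S. 1993. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Zhu, H.; Williams, C. K. I.; Rohwer, R. J.; and Morciniec, M. 1998. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer.
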